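# Sharp Rates for Reinforcement Learning with Human Feedback from Pairwise or $K$-wise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax sub-optimality of offline Reinforcement Learning with Human Feedback (RLHF) with $d$-dimensional linear rewards. Suppose that the data are $n$ Plackett-Luce rankings of $K$ responses, that reward differences are at most $R$, and that the optimal policy has coverage coefficient $\Lambda$. At confidence $1-\delta$, the optimal rate is
$$\Lambda\sqrt{\frac{e^{R}\,(d+\log(1/\delta))}{nK\min\{\log K,\,1+R\}}}$$
up to universal constants. The upper bound holds for every design and every $n$, and the lower bound holds above an explicit sample size. The main tool is a confidence set for logistic regression with squared Hellinger radius $O(d+\log(1/\delta))$, which needs no condition on the design or the parameter. For pairwise comparisons, minimizing an exponential loss attains the optimal estimation error, while the maximum likelihood estimator (MLE) does not.

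## 1 Introduction

In RLHF, a labeler ranks several responses to a prompt, a reward model is fitted to the rankings, and a policy is optimized against that model. Zhu, Jordan and Jiao (2023), henceforth ZJJ, analyzed this procedure for rewards $r_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$ with $\|\phi\|_2\le L$ and $\|\theta\|_2\le B$. Write
$$R=2LB,\qquad \beta=d+\log(1/\delta).$$
Their main theorem bounds the sub-optimality of a pessimistic MLE by $C\Lambda e^{R}\sqrt{\beta/n}$ (see Remark 3.6 about the exponent). Here $\Lambda$ measures how well the data cover the optimal policy. Their bounds for $K$-wise rankings do not decrease with $K$, and their lower bound is $c\Lambda\sqrt{d/n}$.

This leaves open how much a wide reward range costs and how much a longer ranking helps. We answer both questions up to universal constants.

### 1.1 Main Results

**Pairwise Comparison.** We first consider the Bradley-Terry-Luce (BTL) model, which is logistic regression on feature differences.

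**Lemma 1.1 (Informal).** *There is a confidence set that, with probability $1-\delta$, contains $\theta^\star$ and lies within total squared Hellinger distance $C\beta$ of it. This holds for every design and every $\theta^\star\in\mathbb R^d$.*

**Theorem 1.2 (Informal).** *Pessimism over this set, or over an ellipsoid around the exponential-loss minimizer, gives $\mathsf{SubOpt}\le C\Lambda e^{R/2}\sqrt{\beta/n}$. Pessimistic MLE with a radius of the same order fails.*

The first method also satisfies an instance-dependent bound. Its leading term involves the Fisher information at $\theta^\star$, with no additional factor in $R$.

**$K$-wise Comparison.** Under the Plackett-Luce (PL) model, the worst-case information in one ranking turns out to be
$$\kappa=Ke^{-R}\min\{\log K,\,1+R\}.$$

**Theorem 1.3 (Informal).** *For every $K\ge2$ there is an algorithm with $\mathsf{SubOpt}\le C\Lambda\sqrt{\beta/(n\kappa)}$ with probability $1-\delta$. For large $n$, no algorithm improves on this by more than a universal constant.*

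When the reward range is wide, a ranking is therefore worth about $K\log K$ independent comparisons in the worst case. The MLE that splits rankings into pairs misses the logarithmic factor.

### 1.2 Related Work

**Learning from Preferences.** Zhan et al. (2024) extend ZJJ to general reward classes. In the linear case their bound keeps the factor $e^R$ and adds a logarithm. Das et al. (2024) obtain the dependence $e^{R/2}$ for actively chosen pairs, up to logarithms and powers of $B$. Lee, Yi and Oh (2025) show that longer rankings help when the learner chooses the queries. Their upper bound is $\tilde O(d/\sqrt{nK})$ plus a lower-order term exponential in $B$, and their lower bound is $\Omega(d/(K\sqrt n))$. In our setting the queries are given.

**Estimation from Rankings.** For tabular rewards of bounded range, a gain linear in $K$ is known (Hajek et al., 2014). Han and Xu (2023) compare full and split likelihoods asymptotically. Goswami (2026) compares the Fisher information of a ranking with a pairwise surrogate, up to a factor $K-1$. We are not aware of an earlier result that gives the joint dependence on $K$ and $R$.

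**Confidence Sets in Logistic Regression.** Bounds based on self-concordance carry logarithms and powers of $B$ (Faury et al., 2020; Lee, Yun and Jun, 2024), or require small leverage scores (Jun et al., 2021). Two results that need no assumption on the design are closest to Lemma 1.1:

- Baraud and Chen (2020, Theorem 1) bound the squared Hellinger error of a $\rho$-estimator by $C(d\log(en/d)+\log(1/\delta))$ for $n\ge d$. Their result also covers misspecification.
- Chardon, Pathak and Zhivotovskiy (2026) prove that the same expression is the exact order of the worst-case quantile of the log-likelihood ratio when $n\ge d\ge3$.

The logarithm thus cannot be removed from a uniform likelihood-ratio threshold. We remove it in the well-specified model by using a bounded test of the kind introduced in $\rho$-estimation (Baraud, Birgé and Sart, 2017). The new ingredient is Lemma A.1.

## 2 Preliminaries

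**Notations.** The symbols $c,C,C_0,C_1,\dots$ denote positive universal constants. We put $\|x\|_\Sigma^2=x^\top\Sigma x$, and for singular $\Sigma$ we set $\|x\|_{\Sigma^{-1}}=\lim_{\lambda\downarrow0}\|x\|_{(\Sigma+\lambda I)^{-1}}$. We write $\operatorname{avg}$ for a uniform average, and
$$\sigma(z)=\frac1{1+e^{-z}},\qquad f(t)=\max\{-1,\min\{t,1\}\},\qquad T(t)=f(t)^2=\min\{t^2,1\}.$$

### 2.1 Reward Model

We use the assumption of ZJJ.

**Assumption 2.1.** The feature map $\phi$ is known and satisfies $\|\phi(s,a)\|_2\le L$. The true parameter $\theta^\star$ lies in $\Theta_B=\{\theta\in\mathbb R^d:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|_2\le B\}$.

Fix a known state distribution $\rho$ and a reference vector $v\in\mathbb R^d$. Define
$$J(\pi)=\mathbb E_{s\sim\rho}[r_{\theta^\star}(s,\pi(s))],\qquad \mu_\pi=\mathbb E_{s\sim\rho}[\phi(s,\pi(s))]-v,$$
and $\mathsf{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$, where $\pi^\star$ is optimal. Maxima over policies are assumed to be attained. In all upper bounds, $R$ may be replaced by any known bound, valid on $\Theta_B$, for the reward differences within a query.

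### 2.2 Sampling Procedure and Comparison Model

We condition on the queries $(s^i,a^i_1,\dots,a^i_K)$, $i\le n$, which are arbitrary. Their rankings are independent and follow the PL model. Equivalently, each response has an independent exponential clock of rate $\exp(r_{\theta^\star}(s^i,a^i_j))$, and earlier clocks rank higher. In particular, disjoint subsets of responses receive independent PL rankings.

For $e=(i,j,k)$ with $j<k$, let $x_e=\phi(s^i,a^i_j)-\phi(s^i,a^i_k)$. Let $y_e=1$ if $j$ is ranked above $k$, and $y_e=-1$ otherwise. Then $\mathbb P(y_e=y)=\sigma(y\langle\theta^\star,x_e\rangle)$. Set
$$\Sigma_{\mathcal D}=\operatorname*{avg}_e x_ex_e^\top,\qquad \mathcal I=\operatorname*{avg}_e\sigma'(\langle\theta^\star,x_e\rangle)\,x_ex_e^\top,\qquad \bar n=n\lfloor K/2\rfloor .$$
The matrix $\Sigma_{\mathcal D}$ is the one used by ZJJ, and the coverage coefficient is $\|\mu_{\pi^\star}\|_{\Sigma_{\mathcal D}^{-1}}$. For $K=2$, $\mathcal I$ is the Fisher information per sample.

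### 2.3 Organization

Section 3 treats methods based on pairs and gives the lower bounds. Section 4 gives the optimal $K$-wise rate. Sections 5 and 6 cover Markov decision processes (MDPs) and inverse reinforcement learning (IRL). Appendix A develops the concentration inequalities, and Appendix B contains the other proofs.

## 3 Learning from Pairwise Comparisons

The main case in this section is $K=2$, where $\bar n=n$. The statements hold for every $K$.

### 3.1 Algorithms: Bounded Tests and Exponential Loss

For logits $z,z'$ and a label $y=\pm1$, define
$$h^2(z,z')=1-\sum_{y=\pm1}\sqrt{\sigma(yz)\sigma(yz')},\qquad \psi_y(z,z')=\frac{\sigma(yz')-\sigma(yz)}{\sigma(yz')+\sigma(yz)}.$$
The first quantity is the squared Hellinger distance. The second is a bounded measure of the evidence for $z'$ against $z$. Their totals over the data are
$$\mathsf H(\theta,\theta')=\bar n\operatorname*{avg}_e h^2(\langle\theta,x_e\rangle,\langle\theta',x_e\rangle),\qquad \Psi(\theta,\theta')=\bar n\operatorname*{avg}_e\psi_{y_e}(\langle\theta,x_e\rangle,\langle\theta',x_e\rangle).$$
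We keep the parameters against which no competitor has much evidence:
$$\mathcal C_{\mathsf{pair}}=\Big\{\theta\in\Theta_B:\ \sup_{\theta'\in\Theta_B}\Psi(\theta,\theta')\le C_1\beta\Big\}.$$

**Lemma 3.1.** *With probability at least $1-\delta$, we have $\theta^\star\in\mathcal C_{\mathsf{pair}}$ and*
$$\mathsf H(\theta^\star,\theta)\le4C_1\beta\quad\text{for all }\theta\in\mathcal C_{\mathsf{pair}}.$$
*The same holds with $\mathbb R^d$ in place of $\Theta_B$ and with no bound on the features.*

The proof is in Appendix B.1. We do not know how to optimize over $\mathcal C_{\mathsf{pair}}$ efficiently. For the worst-case rate, however, a convex program suffices. It uses the exponential loss from boosting (Friedman et al., 2000):
$$\hat\theta_{\exp}\in\arg\min_{\theta\in\Theta_B}\ \operatorname*{avg}_e\exp(-y_e\langle\theta,x_e\rangle/2).$$

**Lemma 3.2.** *With probability at least $1-\delta$, $\theta^\star$ belongs to*
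$$\mathcal C_{\exp}=\{\theta\in\Theta_B:\|\theta-\hat\theta_{\exp}\|^2_{\Sigma_{\mathcal D}}\le C_2e^R\beta/\bar n\}.$$

The proof is in Appendix B.2. Either set can be used in the pessimistic rule of ZJJ.

> **Algorithm 1 (Pessimism over a confidence set).**
> **Input:** a set $\mathcal C$, the distribution $\rho$ and the vector $v$.
> Compute $\hat J(\pi)=\inf_{\theta\in\mathcal C}\langle\theta,\mu_\pi\rangle$.
> **Return** $\hat\pi\in\arg\max_\pi\hat J(\pi)$, or any policy if $\mathcal C$ is empty.

**Theorem 3.3.** *Run Algorithm 1 with $\mathcal C_{\mathsf{pair}}$ or $\mathcal C_{\exp}$. With probability at least $1-\delta$, for all policies $\pi$ and all $\lambda>0$,*
$$J(\pi)-J(\hat\pi)\le C\sqrt{\frac{e^R\beta}{\bar n}+\lambda B^2}\ \|\mu_\pi\|_{(\Sigma_{\mathcal D}+\lambda I)^{-1}}.\tag{1}$$
*For $\mathcal C_{\mathsf{pair}}$, the same event also gives*
$$J(\pi)-J(\hat\pi)\le C\sqrt{\frac{\beta}{\bar n}+\lambda B^2}\ \|\mu_\pi\|_{(\mathcal I+\lambda I)^{-1}}+\frac{CR\beta}{\bar n}\max_e\big|x_e^\top(\mathcal I+\lambda I)^{-1}\mu_\pi\big|.\tag{2}$$

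The proof is in Appendix B.3.

**Remark 3.4 (Comparison with earlier bounds).** Inequality (1) has the form of ZJJ's Theorem 3.2, with $e^R$ in place of $e^{2R}$ under the square root. Using the Baraud-Chen bound instead of Lemma 3.1 would multiply $d$ by $\log(en/d)$. Inequality (2) shows that the exponential factor is paid only when the queries that cover $\pi$ have large true reward gaps. Neither bound needs a minimum sample size, and the algorithm does not depend on $\lambda$.

### 3.2 Failure of MLE and Lower Bounds

A better analysis of the MLE could not have given Lemma 3.2.

**Theorem 3.5.** *For every sufficiently large $R$ there is an instance with $K=2$, $d=6$, $2LB=R$, $v=0$ and $\mu_{\pi^\star}=0$ on which the following holds with probability at least $1/3$. Every MLE $\hat\theta$ over $\Theta_B$ satisfies*
$$\|\hat\theta-\theta^\star\|_{\Sigma_{\mathcal D}}^2> c\,e^R\log R/n.$$
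*Moreover, Algorithm 1 returns a strictly sub-optimal policy when it is run on $\{\theta\in\Theta_B:\|\theta-\hat\theta\|_{\Sigma_{\mathcal D}+\lambda I}\le r\}$, for any $\lambda\ge0$ and $r^2\le c\,e^R\log R/n$.*

The proof is in Appendix B.4. On this instance, (1) guarantees zero sub-optimality for our algorithms.

**Remark 3.6 (The exponent in ZJJ).** The pairwise bounds of ZJJ scale as $1/\gamma$. Their proof establishes them with $\gamma=1/(2+e^{-2LB}+e^{2LB})$, and this is the value we compare with. The statement of their Lemma 3.1 prints $LB$ in place of $2LB$. Theorem 3.5 shows that the printed version cannot hold with a universal constant.

The next lower bound applies to all algorithms and all $K$.

**Theorem 3.7.** *Let $K\ge2$, $d\ge3$, $L,B>0$, $\Lambda\ge2$, $\delta\le1/8$ and $v=0$. Suppose that*
$$n\ge d\Lambda^2\max\Big\{1,\frac{\beta}{\kappa\min\{1,R^2\}}\Big\}.$$
*There are features, queries and a state distribution with the following property. For every algorithm, some $\theta^\star\in\Theta_B$ satisfies $\|\mu_{\pi^\star}\|_{\Sigma_{\mathcal D}^{-1}}\le\Lambda$ and*
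$$\mathbb P\Big(\mathsf{SubOpt}(\hat\pi)\ge c\Lambda\sqrt{\beta/(n\kappa)}\Big)>\delta .$$

The proof is in Appendix B.5. It follows that (1) is minimax optimal whenever $K$ or $R$ is bounded.

## 4 Learning from $K$-wise Comparisons

A factor $\sqrt{\min\{\log K,1+R\}}$ separates (1) from the lower bound. To see its origin, suppose that half of the responses have reward $R$ and the others have reward $0$. A bad response beats a given good one with probability about $e^{-R}$. For large $R$, it beats the *last* good one with probability about $e^{-R}\log K$. We add a test based on such events.

### 4.1 Algorithm

Put $Q=e^{R/100}$, and fix a universal $R_0\ge1$ such that $Q\ge320R^2$ whenever $R\ge R_0$. If $R<R_0$, set $\mathcal C_K=\mathcal C_{\mathsf{pair}}$. Otherwise let
$$m=\min\{K,\lfloor Q\rfloor\},\quad p_0=Q^{-98},\quad p_1=Q^{-90},\quad \omega(p)=\big(\min\{1,\sqrt{p_0/p}\}-Q^{-4}\big)_+ .$$
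The weight $\omega$ vanishes for $p\ge p_1$.

Let $G$ be a set of $m$ responses from one query. Let $z,z'\in\mathbb R^G$ be their rewards under $\theta,\theta'$, and put $\Delta=z'-z$. A *cut* is a nonempty proper subset $A\subset G$, with complement $\bar A$. Let $Y_A$ indicate that some response in $\bar A$ is ranked above some response in $A$, and let $p_A(z)$ be its mean under rewards $z$. Call $A$ *active at $z$* if $p_A(z)<p_1$. With $\operatorname{osc}=\max-\min$, define
$$t_A=\operatorname*{avg}_{\bar A}\Delta-\operatorname*{avg}_A\Delta,\qquad q_A=\operatorname*{osc}_A\Delta+\operatorname*{osc}_{\bar A}\Delta,\qquad H_G=\frac1m\sum_{j<k\text{ in }G}h^2(z_j-z_k,z'_j-z'_k),$$
$$S_G(z,z')=\sum_{A\text{ active at }z}\Big\{\omega(p_A(z))\Big[(Y_A-p_A(z))f(t_A)-\frac{p_A(z)T(t_A)}{36}\Big]+Y_AT(q_A)\Big\}-H_G .$$
The term with $f(t_A)$ is a truncated score for the gap across the cut. The remaining terms control its variance and the effect of changes within the two sides. Finally, set
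$$\mathsf S(\theta,\theta')=\lfloor K/m\rfloor\sum_{i=1}^n\operatorname*{avg}_{|G|=m}S_G(z,z'),\qquad \mathcal C_K=\Big\{\theta\in\mathcal C_{\mathsf{pair}}:\sup_{\theta'\in\Theta_B}\mathsf S(\theta,\theta')\le C_3\beta\Big\}.$$

**Theorem 4.1.** *For every $K\ge2$, with probability at least $1-\delta$, we have $\theta^\star\in\mathcal C_K$ and*
$$\|\theta-\theta^\star\|_{\Sigma_{\mathcal D}}^2\le \frac{C\beta}{n\kappa}\quad\text{for all }\theta\in\mathcal C_K .$$
*On this event, Algorithm 1 with $\mathcal C_K$ satisfies (2) and, for all $\pi$ and $\lambda>0$,*
$$J(\pi)-J(\hat\pi)\le C\sqrt{\frac{e^R\,(d+\log(1/\delta))}{nK\min\{\log K,1+R\}}+\lambda B^2}\ \|\mu_\pi\|_{(\Sigma_{\mathcal D}+\lambda I)^{-1}}.$$

The proof is in Appendix B.6. Letting $\lambda\downarrow0$ matches Theorem 3.7. In place of $\kappa^{-1/2}$, ZJJ's Theorems 4.1 and 4.2 have $K^2e^{2R}$ for the full MLE and $e^R$ for the split estimator $\mathsf{MLE}_2$.

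**Remark 4.2 (The cost of splitting).** Consider the one-parameter model with $a=\lceil K/2\rceil$ clocks of rate $1$ and $b=\lfloor K/2\rfloor$ clocks of rate $e^{-g}$, at $g=R-1\ge0$. Let $U$ count the pairs in which a slow clock precedes a fast one. The estimator $\mathsf{MLE}_2$ equates the sample mean of $U$ with $ab\,\sigma(-g)$, so its asymptotic variance is $\operatorname{Var}(U)/(ab\,\sigma'(g))^2$. Projecting $U$ on each slow clock $\tau$ gives
$$\operatorname{Var}(U)\ge ba^2\operatorname{Var}(e^{-\tau})=\frac{ba^2\sigma'(g)}{2+e^{-g}}.$$
The asymptotic variance is therefore at least $ce^R/K$. This exceeds $1/\kappa$ by a factor of order $\min\{\log K,1+R\}$.

## 5 Extension to MDPs

Suppose that transitions are known and that the labeler ranks trajectories of $H$ steps using their total reward. Put $\phi(\tau)=\sum_h\phi(s_h,a_h)$ and $\mu_\pi=\mathbb E_{\tau\sim\pi}[\phi(\tau)]-v$. Our upper bounds use only the comparison model and the identity $J(\pi)-J(\pi')=\langle\theta^\star,\mu_\pi-\mu_{\pi'}\rangle$. Hence Theorems 3.3 and 4.1 hold with $R=2HLB$. For pairs, this reduces the factor $e^{2HLB}$ in ZJJ's Theorem 5.2 to $e^{HLB}$.

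## 6 Connection with Inverse Reinforcement Learning

In max-entropy IRL we observe independent trajectories $\tau^i$, drawn from finite sets $\mathcal T_i$ with probabilities proportional to $\exp\langle\theta^\star,\phi(\tau)\rangle$. Let $R$ bound the reward differences within each $\mathcal T_i$, uniformly on $\Theta_B$. Define
$$\hat\theta\in\arg\min_{\theta\in\Theta_B}\sum_i\operatorname*{avg}_{\tau\in\mathcal T_i}e^{-\langle\theta,\phi(\tau^i)-\phi(\tau)\rangle/2},\qquad \Sigma_{\mathcal D}=\frac1n\sum_i\operatorname*{avg}_{\tau,\tau'\in\mathcal T_i}(\phi(\tau)-\phi(\tau'))(\phi(\tau)-\phi(\tau'))^\top .$$

**Theorem 6.1.** *With probability at least $1-\delta$, $\|\hat\theta-\theta^\star\|^2_{\Sigma_{\mathcal D}}\le Ce^R\beta/n$. Pessimism over the corresponding ellipsoid in $\Theta_B$ then satisfies (1) with $\bar n=n$.*

The proof is in Appendix B.7. This removes the factor $\max_i|\mathcal T_i|^2$ that appears in the squared error bound of ZJJ's Lemma 6.1.

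## 7 Conclusion

We have identified the minimax rate of offline RLHF with linear rewards jointly in $n$, $d$, $\delta$, $\Lambda$, $K$ and $R$. Three questions remain.

1. Can a convex program attain the last factor $\sqrt{\min\{\log K,1+R\}}$? The set $\mathcal C_K$ is a statistical construction with large constants, and we make no computational claim for it.
2. What is the minimax rate below the sample size required in Theorem 3.7, where the constraint $\|\theta\|_2\le B$ can help?
3. For large $K$, does (2) hold with the Fisher information of the full ranking in place of $\lfloor K/2\rfloor\,\mathcal I$?

## A Analysis of Truncated Linear Processes

Call a random variable $Z$ *tame* if $\mathbb Ee^{Z/C}\le e^d$ for a universal $C$. Markov's inequality then gives $\mathbb P(Z>2C\beta)\le\delta/2$. By Jensen's inequality, any bound $\mathbb Ee^{cZ}\le e^{Cd}$ implies tameness. Tameness is preserved by sums of boundedly many terms, by averages of variables with a common constant, and by conditional expectations.

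Call $g:\mathbb R\to\mathbb R$ *admissible* if $g(0)=0$ and both its Lipschitz constant and its total variation are at most $6$. Then $g^2\le36T$. The functions $f$ and $T$ are admissible.

We use three standard facts about independent uniform signs $\varepsilon_i$ (Boucheron et al., 2013, Chapters 6, 11 and 13).

- **(R1)** If the $g_i$ are $6$-Lipschitz, then $\mathbb E\sup_{t\in\mathcal U}\sum_i\varepsilon_ig_i(t_i)\le6\,\mathbb E\sup_{t\in\mathcal U}\sum_i\varepsilon_it_i$ for every set of vectors $\mathcal U$.
- **(R2)** A family $\mathcal F$ of subsets of $M$ points with VC dimension at most $V$ satisfies $\mathbb E\sup_{F\in\mathcal F}\sum_{i\in F}\varepsilon_i\le C\sqrt{VM}$.
- **(R3)** If all $t\in\mathcal U$ have $\|t\|_2\le r$, then $W=\sup_{t\in\mathcal U}\langle\varepsilon,t\rangle$ satisfies $\mathbb Ee^{\eta(W-\mathbb EW)}\le e^{2\eta^2r^2}$ for $\eta\ge0$.

The first lemma bounds an offset Rademacher process in the sense of Liang et al. (2015). Its proof combines the sampling idea of Clarkson and Shor (1989) with a leverage estimate of Cohen et al. (2015), which we rederive.

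**Lemma A.1.** *Fix a numerical constant $a>0$. For any $x_1,\dots,x_N\in\mathbb R^d$ and admissible $g_1,\dots,g_N$, the variable*
$$Z=\sup_{u\in\mathbb R^d}\sum_i\big[\varepsilon_ig_i(x_i^\top u)-aT(x_i^\top u)\big]$$
*is tame, with a constant that depends only on $a$.*

*Proof.* For $k\ge2d$ put $U_k=\{u:\sum_iT(x_i^\top u)\le k\}$ and $W_k=\sup_{u\in U_k}\sum_i\varepsilon_ig_i(x_i^\top u)$.

**A random ellipsoid.** Let $S$ contain each index independently with probability $\alpha=d/k\le1/2$. Define
$$M_S=\sum_{i\in S}x_ix_i^\top,\qquad s_i(S)=\sup\{(x_i^\top u)^2:u^\top M_Su\le1\}\in[0,\infty].$$
Call $S$ *good* if $\sum_i\min\{1,s_i(S)\}\le12k$. We claim that each $u\in U_k$ satisfies
$$\mathbb P_S\big(S\text{ is good and }u^\top M_Su\le4d\big)\ge e^{-3d}.\tag{3}$$

Let $\mathcal J=\{i:|x_i^\top u|\le1\}$. At most $k$ indices lie outside $\mathcal J$, so $\mathbb P(S\subseteq\mathcal J)\ge(1-\alpha)^k\ge e^{-2d}$. Condition on this event. Then $S$ samples $\mathcal J$ independently at rate $\alpha$, and $\mathbb E[u^\top M_Su]\le\alpha k=d$.

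The Sherman-Morrison formula gives $s_i(S\cup\{i\})=s/(1+s)$ with $s=s_i(S\setminus\{i\})$, read as $1$ when $s=\infty$. Hence $\min\{1,s_i(S)\}\le2s_i(S\cup\{i\})$. The last variable is independent of the event $i\in S$, so
$$\alpha\sum_{i\in\mathcal J}\mathbb E\,s_i(S\cup\{i\})=\mathbb E\sum_{i\in S}s_i(S)=\mathbb E\operatorname{rank}M_S\le d.$$
Therefore $\mathbb E\sum_i\min\{1,s_i(S)\}\le k+2d/\alpha=3k$. By Markov's inequality, both conditions in (3) hold with conditional probability at least $1/2$. This proves (3).

**The process on one ellipsoid.** Fix a good $S$. Let $W_{k,S}$ be the supremum defining $W_k$, restricted to $u^\top M_Su\le4d$. We split the sum according to the size of $s_i(S)$.

If $s_i(S)<1$, then $x_i$ lies in the range of $M_S$ and $s_i(S)=x_i^\top M_S^+x_i$. By (R1) and Cauchy-Schwarz, these indices contribute at most $6\sqrt{4d}\sqrt{12k}$ to $\mathbb EW_{k,S}$.

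There are at most $12k$ other indices. Write each $g_i$ as a difference of two continuous nondecreasing functions with values in $[-6,6]$. Each such function satisfies $\tilde g_i(t)=-6+\int_{-6}^6\mathbf 1\{\tilde g_i(t)>\ell\}\,d\ell$. For fixed $\ell$, the sets $\{i:\tilde g_i(x_i^\top u)>\ell\}$ have the form $\{i:x_i^\top u>b_i\}$ with fixed $b_i\in[-\infty,\infty]$. Their VC dimension is at most $d+1$, so (R2) bounds this contribution by $C\sqrt{dk}$.

Thus $\mathbb EW_{k,S}\le C\sqrt{dk}$. On $U_k$ we have $\sum_ig_i(x_i^\top u)^2\le36k$, so (R3) gives
$$\mathbb E_\varepsilon e^{\eta W_{k,S}}\le\exp(C\eta\sqrt{dk}+72\eta^2k).$$

**Averaging and peeling.** For every fixed $\varepsilon$, (3) implies $e^{\eta W_k}\le e^{3d}\,\mathbb E_S[\mathbf 1\{S\text{ good}\}e^{\eta W_{k,S}}]$. Consequently $\mathbb Ee^{\eta W_k}\le\exp(C_0d+C_0\eta^2k)$. With $k_j=2^{j+1}d$ we have
$$Z\le ad+\sup_{j\ge0}\,(W_{k_j}-ak_j/2).$$
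Taking $\eta=a/(4C_0)$ yields $\mathbb Ee^{\eta Z}\le e^{(\eta a+C_0)d}\sum_{j\ge0}e^{-\eta ak_j/4}\le e^{C(a)d}$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $Y_i\sim\mathrm{Bernoulli}(p_i)$ be independent and let $w_i\in[0,1]$ be fixed. Then*
$$Z=\sup_u\sum_iw_i\big[(Y_i-p_i)g_i(x_i^\top u)-a\,p_i(1-p_i)T(x_i^\top u)\big]$$
*is tame, with a constant that depends only on $a$.*

*Proof.* Since $w_i=\int_0^1\mathbf 1\{w_i>\ell\}d\ell$, averaging reduces the claim to $w_i=1$. Abbreviate the function values by $g_i$ and $T_i$. Let $Y'$ be an independent copy of $Y$. Write $Y_i-Y'_i=\varepsilon_i\xi_i$, where $\xi_i=|Y_i-Y_i'|$ has mean $2p_i(1-p_i)$ and the $\varepsilon_i$ are uniform signs independent of $\xi$. Then $Z\le\mathbb E[Z_1+\frac a6Z_2\mid Y]$, where
$$Z_1=\sup_u\sum_i\xi_i\big(\varepsilon_ig_i-\tfrac a6T_i\big),\qquad Z_2=\sup_u\sum_i(\xi_i-3\mathbb E\xi_i)T_i .$$
Lemma A.1, applied conditionally on $\xi$, shows that $Z_1$ is tame.

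For $Z_2$, take an independent copy $\xi'$ and write $\xi_i-\xi_i'=\varepsilon_i'|\xi_i-\xi_i'|$ in the same way. Then
$$\xi_i-3\xi'_i=2(\xi_i-\xi_i')-(\xi_i+\xi_i')\le2|\xi_i-\xi_i'|\,(\varepsilon_i'-\tfrac12).$$
So $Z_2$ is at most a conditional expectation of $2\sup_u\sum_{i:\xi_i\ne\xi'_i}(\varepsilon_i'T_i-T_i/2)$. This is tame by Lemma A.1 with $g_i=T$. ∎

**Lemma A.3.** *Let $q_i$ be seminorms on $\mathbb R^d$, and let $Y_i$ be independent Bernoulli variables with means at most $p$. If $M\ge1$ and $pM^3\le10^{-6}$, then $Z=\sup_u\sum_i[Y_iT(q_i(u))-q_i(u)^2/M]$ is tame.*

*Proof.* Put $|u|^2=\sum_iq_i(u)^2$ and $F(u)=\sum_iY_iT(q_i(u))$. Fix $s\ge d$. The ball $|u|^2\le Ms$ has a $\sqrt s/2$-net of at most $(5\sqrt M)^d$ points. At each net point $\mathbb EF\le pMs$, so Chernoff's bound gives $\mathbb P(F\ge s/4)\le(4epM)^{s/4}$. The union of these events has probability at most $(2500\,e\,pM^3)^{s/4}\le e^{-s}$.

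Outside this union, $F\le s$ on the whole ball, because $\sqrt F$ is $1$-Lipschitz for $|\cdot|$. Since $F(ru)\le r^2F(u)$ for $r\ge1$, we also have $F(u)\le|u|^2/M$ outside the ball. Thus $\mathbb P(Z>s)\le e^{-s}$ for all $s\ge d$, which implies tameness. ∎

## B Remaining Proofs

We first record three bounds on the Hellinger distance. Let $t=z'-z$. Then
$$h^2(z,z')\ge\sigma'(z)T(t)/20.\tag{4}$$
If $|z|,|z'|\le R$, then
$$h^2(z,z')\ge e^{-R}t^2/48.\tag{5}$$
If in addition $R\ge1$ and $\zeta$ lies between $z$ and $z'$, then
$$h^2(z,z')\ge e^{-|\zeta|}t^2/(320R^2).\tag{6}$$

To prove these, put $\vartheta(z)=\arctan e^{z/2}$. Then $\vartheta'=\sqrt{\sigma'}/2$ and
$$h^2(z,z')=1-\cos(\vartheta(z')-\vartheta(z))\ge(\vartheta(z')-\vartheta(z))^2/3.$$
The inequality $\sigma'(z+s)\ge\sigma'(z)e^{-|s|}$ gives $|\vartheta(z')-\vartheta(z)|\ge\sqrt{\sigma'(z)}(1-e^{-|t|/2})$, and (4) follows. The inequality $\sigma'(s)\ge e^{-|s|}/4$ gives (5). For (6), apply (4) to $\zeta$ and the farther endpoint, and use $T(t/2)\ge t^2/(4R^2)$.

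### B.1 Proof of Lemma 3.1

Consider one comparison with true logit $z$ and alternative $z+t$. Put $p=\sigma(z)$ and $Y=\mathbf 1\{y=1\}$. Writing $P,P'$ for the two laws of $y$, we have
$$\mathbb E\,\psi_y(z,z+t)=-\frac12\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)}\le-h^2(z,z+t).$$
Each $\psi_y=\tanh(\frac12\log(P'(y)/P(y)))$ is monotone and $\frac12$-Lipschitz in $t$, with values in $[-1,1]$. So $g(t)=\psi_1(z,z+t)-\psi_{-1}(z,z+t)$ is admissible. By (4),
$$\psi_y(z,z+t)+\tfrac12h^2(z,z+t)\le(Y-p)g(t)-\tfrac1{40}p(1-p)T(t).$$

A matching of $\lfloor K/2\rfloor$ pairs, applied to every query, yields $\bar n$ independent comparisons. As in Hoeffding (1963), $\bar n\operatorname{avg}_e$ is the average, over all such matchings, of the sum over these comparisons. Lemma A.2 and averaging therefore show that
$$\sup_{\theta\in\mathbb R^d}\big[\Psi(\theta^\star,\theta)+\tfrac12\mathsf H(\theta^\star,\theta)\big]$$
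is tame. Choose $C_1$ so that it is at most $C_1\beta$ with probability $1-\delta/2$. On this event $\theta^\star\in\mathcal C_{\mathsf{pair}}$. Since $\Psi$ is antisymmetric, every $\theta\in\mathcal C_{\mathsf{pair}}$ satisfies
$$\tfrac12\mathsf H(\theta^\star,\theta)\le C_1\beta+\Psi(\theta,\theta^\star)\le2C_1\beta.\qquad∎$$

### B.2 Proof of Lemma 3.2

Rescale the loss as $\mathcal L(\theta)=\bar n\operatorname{avg}_e\exp(-(R+y_e\langle\theta,x_e\rangle)/2)$.

**Bounding the decrease of the loss.** With the notation of B.1, let $w_y=e^{-(R+yz)/2}$ and $w=\max\{w_1,w_{-1}\}\le1$. Put $F(s)=\max\{1-e^{-s/2},1-e\}$. Moving the logit from $z$ to $z+t$ decreases the loss of this comparison by $w_y(1-e^{-yt/2})\le w_yF(yt)$.

Considering $|t|\le2$ and $|t|>2$ separately gives $F(t)+F(-t)\le-T(t)/4$. Also,
$$pw_1=(1-p)w_{-1}=e^{-R/2}\sqrt{\sigma'(z)}\ge w\,\sigma'(z).$$
Separating the mean from the fluctuation, we obtain
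$$w_yF(yt)\le w\big[(Y-p)g(t)-\tfrac14p(1-p)T(t)\big],\qquad g(t)=\frac{w_1F(t)-w_{-1}F(-t)}{w}.$$
The function $g$ has Lipschitz constant at most $e$ and total variation at most $2e$, so it is admissible. By Lemma A.2 and averaging over matchings, $Z=\mathcal L(\theta^\star)-\inf_{\Theta_B}\mathcal L$ is tame.

**Bounding the estimation error.** On $\Theta_B$ we have $\nabla^2\mathcal L\succeq\frac14\bar ne^{-R}\Sigma_{\mathcal D}$. Since $\mathcal L(\hat\theta_{\exp})\le\mathcal L(\theta^\star)$,
$$\mathcal L(\theta^\star)-Z\le\mathcal L\Big(\frac{\hat\theta_{\exp}+\theta^\star}2\Big)\le\mathcal L(\theta^\star)-\frac{\bar ne^{-R}}{32}\|\hat\theta_{\exp}-\theta^\star\|^2_{\Sigma_{\mathcal D}}.$$
The lemma follows because $Z\le C\beta$ with probability $1-\delta$. ∎

### B.3 Proof of Theorem 3.3

If $\theta^\star\in\mathcal C$, then $\langle\theta^\star,\mu_{\hat\pi}\rangle\ge\hat J(\hat\pi)\ge\hat J(\pi)$. Hence
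$$J(\pi)-J(\hat\pi)\le\sup_{\theta\in\mathcal C}\langle\theta^\star-\theta,\mu_\pi\rangle.\tag{7}$$
Let $u=\theta^\star-\theta$ with $\theta\in\mathcal C$, so that $\|u\|_2\le2B$. Lemma 3.2, or Lemma 3.1 with (5), gives $\|u\|^2_{\Sigma_{\mathcal D}}\le Ce^R\beta/\bar n$. Cauchy-Schwarz proves (1).

For (2), put $v_e=\sigma'(\langle\theta^\star,x_e\rangle)$ and $b=(\mathcal I+\lambda I)^{-1}\mu_\pi$. Lemma 3.1 and (4) give $\operatorname{avg}_ev_eT(x_e^\top u)\le C\beta/\bar n$. Now expand
$$\langle u,\mu_\pi\rangle=\operatorname*{avg}_ev_e(x_e^\top b)(x_e^\top u)+\lambda\langle b,u\rangle.$$
By Cauchy-Schwarz, the terms with $|x_e^\top u|\le1$ and the last term together contribute at most $\|b\|_{\mathcal I+\lambda I}\sqrt{C\beta/\bar n+4\lambda B^2}$. The other terms have $T(x_e^\top u)=1$ and $|x_e^\top u|\le2R$. They contribute at most $2R\max_e|x_e^\top b|\cdot C\beta/\bar n$. ∎

### B.4 Proof of Theorem 3.5

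The construction isolates one rare label by a low-degree polynomial, as in Chardon et al. (2026, Proposition 2.4). We add comparisons that turn the resulting gain in likelihood into estimation error.

**The instance.** Take $L=1/2$, $B=R$, $N=\lfloor R^{1/8}\rfloor$ and $t=\log N$. In orthonormal coordinates on $\mathbf 1^\perp$, write $\theta=(\theta_0,4Nu,4Nw)$ with $u\in\mathbb R^3$ and $w\in\mathbb R$. Let $\theta^\star=(R-1,0,0)$ and $c_k=(\cos\frac{2\pi k}N,\sin\frac{2\pi k}N,1)$. Put $z_0=-(R-1)^2/R$. The comparisons are as follows.

| Type | Number | Logit |
|---|---|---|
| Signal | one for each $k\le N$ | $-t\theta_0/(R-1)+c_k^\top u$ |
| Link | one for each $k\le N$ | $-2t\theta_0/(R-1)+N(c_k^\top u-w)$ |
| Bulk | $n_0=\lfloor R^2/(8t\sigma'(z_0))\rfloor$ | $-(1-1/R)\theta_0+w/R$ |
| Anchor | $n_1$ | $\theta_0$ |

Each logit equals $\langle\theta,x\rangle$ with $\|x\|_2\le1$, and is realized by the features $\pm x/2$.

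Let $\mathcal E$ be the event that:

- exactly one signal label, say the $j$-th, is positive;
- all link labels are negative;
- the $w$-derivative of the bulk negative log-likelihood at $\theta^\star$ lies in $[-1/8,1/8]$.

That derivative has mean zero and variance at most $1/(8t)$. Hence $\mathbb P(\mathcal E)\to1/e$ as $R\to\infty$.

**Locating the MLE.** Let $F$ be the negative log-likelihood of the non-anchor comparisons, minus the bulk loss at $\theta^\star$. Work on $\mathcal E$, and first set $\theta_0=R-1$. Keep only the $j$-th signal, the $j$-th link and the bulk. Using $\log(1+e^s)\ge s_+$ and convexity of the bulk loss,
$$F\ge t-c_j^\top u+\big(N(c_j^\top u-w)-2t\big)_+-|w|/8\ge t-1-w-|w|/8.$$

For a competitor, take $w=t$ and choose $u$ so that
$$c_k^\top u=t-t\,\frac{1-\cos(2\pi(k-j)/N)}{1-\cos(2\pi/N)}.$$
This equals $t$ at $k=j$ and is nonpositive otherwise. Since $4N\|(u,w)\|_2=O(N^3t)=o(\sqrt R)$, the competitor has norm less than $B$. Its signal and link losses total at most $\log2+1+1/N\le2$. Its bulk term is at most $t/8+e^{t/R}t/16\le t/4$. So it has $F\le2+t/4$.

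Now fix a large $R$ and let $n_1\to\infty$. Since $F$ is bounded on $\Theta_B$, the anchors force $\hat\theta_0\to R-1$ in probability, uniformly over MLEs. Compare an MLE with the competitor that has the same first coordinate. By uniform continuity of $F$, for large $n_1$ we have with probability at least $1/3$ that $\hat\theta_0\le R-1/2$ and
$$t-1-\hat w-|\hat w|/8\le3+t/4.$$
This forces $\hat w\ge t/2$.

**Consequences.** Suppose that $n\|\theta-\hat\theta\|^2_{\Sigma_{\mathcal D}}\le n_0t^2/(16R^2)$. The anchors give $|\theta_0-\hat\theta_0|=O(n_1^{-1/2})$. The bulk gives $|w-\hat w|\le t/4+R|\theta_0-\hat\theta_0|$. So $w\ge1$ for large $n_1$, and in particular $\theta\ne\theta^\star$. Since $n_0t^2/(16R^2)\ge ce^R\log R$, the first claim follows.

Let $\rho$ be supported on one state whose two actions have rewards $0$ and $(w-\theta_0/(2R))/R$. The first action is optimal and has zero feature. The second has reward at least $1/(2R)$ throughout the stated confidence set, so Algorithm 1 selects it. ∎

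### B.5 Proof of Theorem 3.7

**Information in a two-level ranking.** Let $P_g$ be the PL law with $a=\lceil K/2\rceil$ responses of reward $g$ and $b=\lfloor K/2\rfloor$ of reward $0$. We claim that for $g,g'\in[R-3/2,R]$,
$$\mathsf{KL}(P_g\|P_{g'})\le C\kappa\,(g-g')^2.\tag{8}$$
Generate the ranking from the top. When $r\ge1$ responses of the first kind and $b'\ge1$ of the second remain, the next one is of the second kind with probability $\varpi=\sigma(\log(b'/r)-g)$. The choice within a kind is uniform under both laws. The divergence at this stage is therefore at most $C(g-g')^2\varpi(1-\varpi)$. Stages with only one kind left contribute nothing.

Since $1-\varpi$ is the probability of choosing the first kind, the expected sum of $\varpi(1-\varpi)$ equals the expected sum of $\varpi$ over the stages at which that kind is chosen. Each $r$ occurs at most once among these stages. With $\ell=be^{-g}$, the sum is at most
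$$\sum_{r=1}^a\frac{\ell}{r+\ell}\le \ell\min\{1+\log a,\ \log(1+2e^R)\}\le C\kappa .$$
The chain rule proves (8).

**The instances.** Let $M=d-2$ if $\log(1/\delta)\le d$, and $M=1$ otherwise. Take orthonormal $e_0,\dots,e_M\in\mathbf 1^\perp$, and let $\rho$ be uniform on the states $1,\dots,M$. For a small constant $c_0$, put
$$\alpha=\frac1{2+R},\quad L_0=L\sqrt{1-\alpha},\quad L_1=L\sqrt\alpha,\quad \epsilon=c_0\Lambda\sqrt{\frac\beta{n\kappa}}.$$
State $s$ has $K$ actions for each of the four features $L_0e_0\pm L_1e_s$ and $\pm L_0e_0$. For $\tau\in\{\pm1\}^M$ let
$$\theta_\tau=B\sqrt{1-\alpha}\,e_0+\frac{\epsilon}{L_1}\sum_s\tau_se_s.$$
If $c_0\le1/6$, the condition on $n$ gives $\epsilon\sqrt M\le\alpha LB$. Hence $\theta_\tau\in\Theta_B$. The optimal feature at $s$ is $L_0e_0+\tau_sL_1e_s$, and every other feature loses at least $\epsilon$.

Every query contains $b$ actions with feature $-L_0e_0$ and $a$ actions with a common second feature. Let $N=\lfloor2n/(M\Lambda^2)\rfloor$, so that $N\ge4n/(3M\Lambda^2)$ and $2MN\le n$. Each of the $2M$ features $L_0e_0\pm L_1e_s$ serves as the second feature in $N$ queries. The remaining queries use $L_0e_0$. With $\xi=ab/\binom K2\ge1/2$,
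$$\Sigma_{\mathcal D}=\xi\Big(4L_0^2e_0e_0^\top+\frac{2NL_1^2}n\sum_se_se_s^\top\Big),\qquad \|\mu_{\pi^\star}\|^2_{\Sigma_{\mathcal D}^{-1}}=\frac1\xi\Big(\frac14+\frac n{2MN}\Big)\le\Lambda^2 .$$

**Reduction to testing.** Flipping $\tau_s$ affects $2N$ queries. In each, it exchanges the two gaps $R(1-\alpha)\pm\epsilon$, which lie in $[R-3/2,R]$. By (8), the divergence between the two data laws is at most $Cc_0^2\beta/M$. Let $\hat\tau_s$ be the sign of the $e_s$-component of the feature chosen by $\hat\pi$ at $s$, with zero counted as positive. Then $\mathsf{SubOpt}(\hat\pi)$ is at least $\epsilon$ times the fraction of wrong signs.

If $\log(1/\delta)\le d$, then $\beta/M\le6$, and the divergence is at most $1/8$ for small $c_0$. By Pinsker's inequality, each sign is wrong with probability at least $3/8$ under uniform $\tau$. So at least a quarter of the signs are wrong with probability at least $1/6>\delta$.

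Otherwise $M=1$, and the divergence is at most $\frac14\log(1/\delta)$ for small $c_0$. By the Bretagnolle-Huber inequality, one of the two instances has error probability at least $\delta^{1/4}/4>\delta$. ∎

### B.6 Proof of Theorem 4.1

For $R<R_0$ we have $\kappa\le(1+R_0)Ke^{-R}$, and the result follows from B.1 and B.3. Assume $R\ge R_0$. We will use
$$m\le Q,\qquad Q\ge320,\qquad e^{-R}=Q^{-100},\qquad e^{-R}m\log m\le p_0.$$
Fix a group $G$ and reward vectors $z,z'$ of range at most $R$. Write $H=H_G$. For a cut $A$, write $p=p_A(z)$, $p'=p_A(z')$, $t=t_A$ and $q=q_A$. By (6),
$$H\ge Q^{-2}e^{-|\zeta|}(\Delta_j-\Delta_k)^2\quad\text{for every }\zeta\text{ between }z_j-z_k\text{ and }z_j'-z_k'.\tag{9}$$

**Step 1: active cuts.** Let $g=\min_Az-\max_{\bar A}z$. The closest pair and a union bound give
$$\sigma(-g)\le p\le m^2e^{-g}.\tag{10}$$
Suppose that $A$ is active at $z$. Then $e^{-g}\le2p_1$, so $g>R/2$. Hence at most one cut is active at $z$. Two responses on the same side satisfy $e^{-|z_j-z_k|}\ge e^{g-R}\ge Q^{-10}/2$. By (9),
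$$q^2\le8Q^{12}H\le Q^{13}H.\tag{11}$$

By (10), applied at $z$ or at $z'$, there are $j\in\bar A$ and $k\in A$ with $\max\{e^{z_j-z_k},e^{z'_j-z'_k}\}\ge\max\{p,p'\}/m^2$. Since $z_j-z_k<0$, some $\zeta$ between these two differences, either an endpoint or zero, has $e^{-|\zeta|}\ge\max\{p,p'\}/m^2$. So (9) gives $\max\{p,p'\}(\Delta_j-\Delta_k)^2\le Q^4H$. Using $|t|\le|\Delta_j-\Delta_k|+q$ and (11), we obtain
$$\min\{p',p_1\}\,t^2\le3Q^4H.\tag{12}$$

**Step 2: the crossing probability.** Let $E_k$ be independent standard exponentials, and put
$$X=\Big(\sum_{j\in\bar A}e^{z_j}\Big)\max_{k\in A}E_ke^{-z_k},\qquad X_s=e^sX,\qquad P(s)=\mathbb E[1-e^{-X_s}].$$
The clock representation gives $p=P(0)$. Replacing $z$ by $z'$ multiplies $X$ by a factor in $[e^{t-q},e^{t+q}]$. Together with $xe^{-x}\le1-e^{-x}$, this gives
$$P(t-q)\le p'\le P(t+q),\qquad 0\le(\log P)'\le1.\tag{13}$$

Suppose that $P(s)\le p_1$, and let $r=e^s\sum_{j\in\bar A}e^{z_j}\max_{k\in A}e^{-z_k}$. Keeping one term of the maximum shows that $\mathbb EX_s\ge r$ and $P(s)\ge r/(1+r)$. So $r\le2p_1$, and $\mathbb EX_s^2\le2mr^2\le\frac12\mathbb EX_s$. It follows that
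$$P'(s)\ge\mathbb EX_s-\mathbb EX_s^2\ge\tfrac12P(s),\qquad P(s)\ge\mathbb EX_s-\tfrac12\mathbb EX_s^2\ge\tfrac34\mathbb EX_s.\tag{14}$$
The logarithm in $\kappa$ enters through $\mathbb E\max_{k\in A}E_k\ge\log(1+|A|)\ge\frac{|A|}m\log m$. By (14), every cut active at $z$ has
$$p\ge\tfrac34\nu,\qquad\text{where }\nu=e^{-R}\frac{|A||\bar A|}m\log m\le p_0.\tag{15}$$

**Step 3: a deterministic inequality.** We show that, for every ranking,
$$S_G(z,z')+S_G(z',z)+14H\ge cU,\qquad U=\frac{e^{-R}\log m}m\sum_{j<k}(\Delta_j-\Delta_k)^2.\tag{16}$$

First suppose that no cut is active at $z$ or at $z'$. The left side is then $12H$. Sort the responses by $z$. By (10), each consecutive gap $g$ has $e^{-g}\ge p_1/m^2\ge Q^{-92}$. Applying (9) to consecutive responses gives $(\operatorname{osc}_G\Delta)^2\le Q^{96}H$. Hence $U\le p_0Q^{96}H\le H$, as needed.

Otherwise one or two cuts are active at $z$ or $z'$. Put $\chi(p)=p\,\omega(p)$ and $\chi_0(p)=\min\{p,\sqrt{p_0p}\}$. Then $\chi(p)=\chi_0(p)-Q^{-4}p$ for $p\le p_1$, and $\chi(p)=0$ for $p\ge p_1$. Each such cut contributes at least
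$$Y_A\big[(\omega(p)-\omega(p'))f(t)+T(q)\big]+D,\qquad D=(\chi(p')-\chi(p))f(t)-\frac{\chi(p)+\chi(p')}{36}T(t),$$
to $S_G(z,z')+S_G(z',z)+2H$. This expression and (11) are symmetric in $z,z'$, so we may assume $t\ge0$.

The bracket is nonnegative. If $t\ge q$, this holds because $p'\ge p$ and $\omega$ is nonincreasing. If $t<q$, then $p'\ge e^{-q}p$ by (13). Since $\omega$ takes values in $[0,1]$ and is $\frac12$-Lipschitz in $\log p$, we get $(\omega(p')-\omega(p))f(t)\le f(q)^2=T(q)$.

Decomposing the variance of $\Delta$ across the cut gives $U\le\nu t^2+p_0q^2\le\nu t^2+H$. To prove (16), it therefore suffices to show
$$D+5H\ge c\nu t^2.\tag{17}$$

*Case 1: $t\le2q$.* By (13), $|\log(p'/p)|\le3q$. The function $\chi$ is at most $p_1$ and is $p_1$-Lipschitz in $\log p$. So (11) gives $|D|\le7p_1q^2\le H$ and $\nu t^2\le4p_0q^2\le H$. This proves (17).

In the other two cases $t>2q$. Then (13) gives $p\le P(t/2)\le p'\le e^{3t/2}p$. In particular $A$ is active at $z$, so (12) and (15) apply.

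*Case 2: $t>2q$ and $p'\ge p_1$.* Here $\chi(p')=0$ and $p\ge e^{-3t/2}p_1$. Thus
$$\chi(p)\le Q^{-4}(\sqrt{p_1p}-p)\le Q^{-4}(p_1-p)\le\tfrac32Q^{-4}p_1t.$$
By (12), $D\ge-\frac{37}{36}\cdot\frac32Q^{-4}p_1t^2\ge-\frac{37}8H$. Also $\nu t^2\le Q^{-8}p_1t^2\le3Q^{-4}H$. This proves (17).

*Case 3: $t>2q$ and $p'<p_1$.* Now (14) holds on $[0,t/2]$, so $p'\ge e^{t/4}p$. As $\chi_0(p)/\sqrt p$ is nondecreasing, $\chi_0(p')\ge e^{t/8}\chi_0(p)$. Hence $\chi_0(p')-\chi_0(p)\ge\chi_0(p')f(t)/9$. By (12),
$$Q^{-4}(p'-p)f(t)\le\tfrac32Q^{-4}p't^2\le5H.$$
Therefore
$$D+5H\ge\Big(\frac19-\frac1{18}\Big)\chi_0(p')T(t)\ge\frac1{18}\chi_0(p)e^{t/8}T(t)\ge c\,\chi_0(p)t^2 .$$
Finally, $\chi_0(p)\ge\min\{p,p_0\}\ge\frac34\nu$ by (15). This proves (17), and hence (16).

**Step 4: the true parameter is accepted.** Fix $\lfloor K/m\rfloor$ disjoint groups of size $m$ in every query. Their rankings are independent. Under $\theta^\star$ each group has at most one active cut, and this cut does not depend on the labels. For it, $t$ is a linear function of $u=\theta'-\theta^\star$ and $q$ is a seminorm of $u$. By (11), the sum of $S_G$ over the groups is at most
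$$\sum\omega(p)\Big[(Y_A-p)f(t)-\frac{p(1-p)}{36}T(t)\Big]+\sum\big[Y_AT(q)-Q^{-13}q^2\big],$$
where both sums run over the groups that have an active cut.

The supremum over $u$ of the first sum is tame by Lemma A.2. That of the second is tame by Lemma A.3 with $M=Q^{13}$, since $p_1M^3=Q^{-51}$. Averaging over the choice of groups shows that $\sup_{\theta'\in\Theta_B}\mathsf S(\theta^\star,\theta')$ is tame. For suitable $C_3$, it is at most $C_3\beta$ with probability $1-\delta/2$. Intersecting with the event in B.1 gives $\theta^\star\in\mathcal C_K$ with probability $1-\delta$.

**Step 5: bounding the estimation error.** Work on this event and let $\theta\in\mathcal C_K$. Apply (16) to $\theta^\star$ and $\theta$, average over $G$, sum over queries and multiply by $\lfloor K/m\rfloor$. The operator $\lfloor K/m\rfloor\operatorname{avg}_G\frac1m\sum_{j<k\text{ in }G}$ equals the average over all pairs in the query, multiplied by
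$$\lfloor K/m\rfloor\frac{m-1}2\in\big[K/8,\ \lfloor K/2\rfloor\big].$$
We obtain
$$c\,nKe^{-R}\log m\,\|\theta-\theta^\star\|^2_{\Sigma_{\mathcal D}}\le\mathsf S(\theta^\star,\theta)+\mathsf S(\theta,\theta^\star)+14\,\mathsf H(\theta^\star,\theta)\le(2C_3+56C_1)\beta .$$
Since $\log m\ge c\min\{\log K,1+R\}$, this is the estimation bound. The policy bound follows from (7) and Cauchy-Schwarz. The proof of (2) applies unchanged because $\theta^\star\in\mathcal C_K\subseteq\mathcal C_{\mathsf{pair}}$. ∎

### B.7 Proof of Theorem 6.1

We use the reduction behind noise-contrastive estimation (Gutmann and Hyvärinen, 2010), whose exponential-loss form appears in Liu et al. (2022). Draw $\tilde\tau^i$ uniformly from $\mathcal T_i$, independently of the data. Given the unordered pairs $\{\tau^i,\tilde\tau^i\}$, the identities of the observed trajectories are independent BTL labels. Pairs with $\tau^i=\tilde\tau^i$ contribute a constant loss.

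By B.2, the largest decrease of the rescaled exponential loss on these pairs is tame. The conditional expectation of that loss given the data is
$$\mathcal L(\theta)=\sum_i\operatorname*{avg}_{\tau\in\mathcal T_i}e^{-(R+\langle\theta,\phi(\tau^i)-\phi(\tau)\rangle)/2}.$$
Hence $\mathcal L(\theta^\star)-\inf_{\Theta_B}\mathcal L$ is tame.

The second moment of $\phi(\tau)$ about any point dominates its covariance. So $\nabla^2\mathcal L\succeq\frac18ne^{-R}\Sigma_{\mathcal D}$ on $\Theta_B$. The midpoint argument in B.2 gives the estimation bound, and (7) gives the policy bound. ∎
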